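# Weighted Reservoir Sampling: A Proof by Normalization

Claude

*Autonomous unpublished manuscript*

We give a short proof that the reservoir algorithm WRS of Kolonko and Wäsch draws an ordered weighted sample without replacement. It covers any finite number $N$ of data items, arbitrary positive weights and every sample size $1 \le n \le N$.

The probability that the sample starts with a given list of items and continues with a new item $i$ is the weight of $i$ times a factor that does not depend on $i$. This factor cancels and never has to be calculated. Neither the memoryless property nor any lemma on minima of exponential variables is needed.

## 1. Introduction

In weighted sampling without replacement, $n$ out of $N$ items are drawn one after another, each with probability proportional to its weight among the items still available. Algorithm WRS of Kolonko and Wäsch [KW04] produces such a sample from a data stream in a single pass. Every item receives an independent exponential auxiliary value whose parameter is its weight, and the $n$ items with the smallest values are kept in ascending order. The main theorem of [KW04], Theorem 3.1 there, says that this list has the required distribution for all positive weights and all $1 \le n \le N$.

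The underlying fact is older, see [Yel77] for choice theory and [Gor83] for survey sampling. An equivalent reservoir algorithm is given in [ES06]. In [KW04] and [CDK24], the probability of an ordering is calculated by repeated integration. The short proofs in the literature have two parts. They first find the distribution of a single draw, and then use a further property of the exponential distribution to carry it over to later draws. In [PT15] this property is lack of memory. In [KHW19], which is closest to the present note, it is the independence of an extreme value and its position.

We show that the second part can be dropped. In the classical integral for a single draw, all earlier draws can be accounted for by one extra factor, which is the same for every remaining item. Summing over these items then finishes the proof, and no integral is evaluated. The cancellation of a factor common to all remaining items is familiar from the proportional hazards model of [Cox72]. Thus the theorem and the ingredients are known, and our contribution is the shorter route.

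Section 2 fixes the required distribution. Section 3 contains the algorithm, the theorem and its complete proof. In Section 4 we compare this proof with the earlier ones.

## 2. The Sampling Distribution

Let $D := \{1,\dots,N\}$ be the set of items, $f : D \to (0,\infty)$ the weight function and $F(N) := \sum_{j=1}^N f(j)$. Let $\bar D_m$ be the set of $m$-tuples of distinct items, so that $\bar D_0$ contains only the empty tuple.

Once $i_1,\dots,i_{j-1}$ have been drawn, the remaining items have total weight $F(N)-\sum_{l=1}^{j-1} f(i_l)$. Weighted sampling without replacement therefore gives $(i_1,\dots,i_n)\in\bar D_n$ the probability

$$\prod_{j=1}^{n}\frac{f(i_j)}{F(N)-\sum_{l=1}^{j-1}f(i_l)}. \tag{1}$$

## 3. Sampling without Replacement from a Stream

### 3.1. Algorithm WRS

The auxiliary values $V_1,\dots,V_N$ are independent, and $V_i$ is exponentially distributed with parameter $f(i)$. That is, for $t>0$,

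$$V_i \text{ has density } f(i)\,\mathrm e^{-f(i)t} \qquad\text{and}\qquad \mathbf P(V_i>t)=\mathrm e^{-f(i)t}. \tag{2}$$

Independent variables with densities are distinct with probability one, so we may disregard ties.

The algorithm stores the first $n$ items in a reservoir. A later item enters if its auxiliary value is below the largest one stored, and it then replaces the item with that largest value. Hence the reservoir always holds the $n$ smallest values seen so far. The output $(\bar Y_1,\dots,\bar Y_n)$ lists the items belonging to the $n$ smallest of $V_1,\dots,V_N$, in ascending order of these values.

### 3.2. The Distribution of the Output

**Theorem 3.1** ([KW04])**.** *Let $f : D\to(0,\infty)$ and $1\le n\le N$. For every $(i_1,\dots,i_n)\in\bar D_n$, the output of algorithm WRS satisfies*

$$\mathbf P\big((\bar Y_1,\dots,\bar Y_n)=(i_1,\dots,i_n)\big)=\prod_{j=1}^{n}\frac{f(i_j)}{F(N)-\sum_{l=1}^{j-1}f(i_l)}.$$

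*Proof.* Write $p(i_1,\dots,i_m)$ for the probability that the output begins with $i_1,\dots,i_m$. For the empty tuple this is $1$. Fix $0\le m<n$ and $(i_1,\dots,i_m)\in\bar D_m$, and put

$$R:=D\setminus\{i_1,\dots,i_m\},\qquad G:=\sum_{k\in R}f(k),\qquad h(t):=\mathbf P(V_{i_1}<\dots<V_{i_m}<t),$$

where $h\equiv 1$ if $m=0$.

For $i\in R$, the output begins with $i_1,\dots,i_m,i$ exactly when $V_{i_1}<\dots<V_{i_m}<V_i$ and $V_k>V_i$ for all $k\in R\setminus\{i\}$. We integrate over the value $t$ of $V_i$. By independence and (2),

$$p(i_1,\dots,i_m,i)=\int_0^\infty f(i)\,\mathrm e^{-f(i)t}\;h(t)\prod_{k\in R\setminus\{i\}}\mathrm e^{-f(k)t}\,dt\;=\;f(i)\int_0^\infty h(t)\,\mathrm e^{-Gt}\,dt. \tag{3}$$

The last integral has the same value $c$ for all $i\in R$. Summing (3) over $i\in R$ gives $p(i_1,\dots,i_m)=Gc$, and therefore

$$p(i_1,\dots,i_m,i)=p(i_1,\dots,i_m)\cdot\frac{f(i)}{G}. \tag{4}$$

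Since $G=F(N)-\sum_{l=1}^m f(i_l)$, applying (4) with $i=i_{m+1}$ for $m=0,\dots,n-1$ yields the product (1). □

The keys $\mathrm e^{-V_i}$ of [ES06] and the Gumbel variables $-\log V_i$ of [KHW19] are strictly decreasing functions of $V_i$. Selecting the $n$ largest of them in descending order gives the same output, so the proof covers these versions as well.

## 4. Comparison with Earlier Proofs

Nothing in this section is needed for Theorem 3.1. We compare complete arguments, including the auxiliary facts that they quote.

### 4.1. Proofs that Reduce to a Single Draw

These proofs start from

$$\mathbf P\Big(V_i=\min_{k\in D}V_k\Big)=\frac{f(i)}{F(N)}, \tag{5}$$

whose usual derivation is (3) with $m=0$. Conditioning on the earlier draws changes the joint distribution of the remaining auxiliary values, so a further argument is needed before (5) can be used again.

The proof of [PT15], Proposition 5, appeals to lack of memory. This is needed for several variables jointly and at a random time: given that $V_i$ is the minimum, the differences $V_k-V_i$, $k\ne i$, are again independent and exponential with their original parameters. A derivation is written out in the appendix of [PCT+20].

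The proof in [KHW19], Appendix A, proceeds draw by draw, as ours does. In our notation, it uses the independence of $\min_{k\in R}V_k$ and the item attaining this minimum, quoted from [MTM14]. This allows the condition on the earlier draws to be removed, after which (5) is applied to $R$. The independence rests on the same product of exponentials as (3). By placing $h$ inside the integral, we avoid both the independence statement and the conditioning argument that applies it.

In either case one has to prove (5), prove a second property and combine the two. The proof in Section 3 consists of the calculation behind (5) alone, with the factor $h(t)$ inserted and with a sum over $R$ in place of the evaluation of the integral.

### 4.2. Proofs that Calculate a Complete Ordering

In [KW04], Lemma 3.2, the probability of a complete ordering is obtained by downward induction on a stronger formula with an additional lower bound $t$. The items outside the sample are then merged into one, using the distribution of their minimum, and the case $n=N$ needs a small modification. In [CDK24], Theorem 2.1, the $N$-fold integral is evaluated one variable at a time.

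One may also factorize the joint density of the ordered values into the probability of the ordering and a chain of truncated densities, see [GSR+20] for Gumbel variables. For exponential variables this amounts to passing to the spacings between consecutive values. Like the argument by lack of memory, it gives the distribution of these spacings as well, which our proof does not.

Theorem 3.1 requires none of this information. Our proof integrates over one variable, makes no substitution and never determines $h$ or $c$. It does not order the items outside the sample, and it includes $n=N$, where the product in (3) is empty at the last draw.
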